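\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}

\title{Sturmian Change Patterns Give the Slowest Coupling\\ of Non-Restarting CUSUM Charts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Two non-restarting cumulative sum (CUSUM) charts, started at zero
  and at an upper boundary, eventually couple. We ask which pattern of
  changes between two known distributions keeps them apart for
  longest. If the log-likelihood ratio has a smooth, strictly
  log-concave density, the answer is a Sturmian pattern: the
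  out-of-control times are spread as evenly as possible, at a uniquely
  determined frequency. This one pattern maximises the probability of
  not having coupled, up to a constant factor, at all times. For a
  change in a normal mean, alternating between the two states exactly
  maximises the mean distance between the charts at every time. If the
  two Kullback--Leibler divergences differ, the slowest frequency
  moves continuously with the upper boundary and locks at rational
  values, and for uncountably many boundaries no periodic pattern is
  slowest. We also show that the worst mean coupling time is quadratic
  in the upper boundary and find the sharp constant.
\end{abstract}

\section{Introduction}
A cumulative sum (CUSUM) chart \citep{page} accumulates evidence that
independent observations $X_1,X_2,\dots$ have moved from an in-control
distribution $F_0$ to an out-of-control distribution $F_1$. For
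instance, if $F_0=N(-1/2,1)$ and $F_1=N(1/2,1)$, the chart adds up the
observations, is held at or above zero, and signals on reaching a
threshold. For streams that cannot be reset and may change state many
times, \citet{gl} proposed letting the chart run on after a signal and
capping it at an upper boundary $h>0$:
\begin{equation}\label{eq:chart}
  R_t=\min\{\max(R_{t-1}+\xi_t,0),h\},\qquad
  \xi_t=\log\frac{dF_1}{dF_0}(X_t).
\end{equation}
\citet{lg} avoid assuming an initial state by running two such charts
on the same data.
\begin{define}
  The lower chart $R^L_t$ and the upper chart $R^U_t$ are the
  solutions of \eqref{eq:chart} with $R^L_0=0$ and $R^U_0=h$. Their
  coupling time is $T=\min\{t\geq1:R^L_t=R^U_t\}$.
\end{define}
Every chart started in $[0,h]$ lies between these two, so $T$ is the
time at which the starting value is forgotten.

\citet{lg} ask how large $T$ is, and discuss the two cases in which
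the distribution never changes. In those cases both charts drift to
the same boundary and meet there. The charts were designed, however,
for streams that do change, and a well-timed change undoes this
progress. In this paper we ask which pattern of changes makes coupling
slowest. We show that it is a Sturmian pattern, and that it need not
be periodic.

For a stream without changes, $T$ is the run length of a two-sided
CUSUM scheme and is well understood. Its reciprocal mean is the sum of
the reciprocal means of the two one-sided run lengths
\citep{siegmund}, and by \citet{lorden} the mean grows linearly in
$h$. For changing streams, the closest work we know concerns merging
of time-inhomogeneous birth and death chains on $N$ sites.
\citet{sz} observe that alternating between two mirror-image kernels
slows merging from order $N$ to at least order $N^2$; they do not
identify a slowest sequence. Sturmian sequences are known to be
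extremal in queueing \citep{hajek,agh} and for the growth of products
of certain pairs of $2\times2$ matrices \citep{bm,ms,jp}. We use
Hajek's principle. The main new step is a correlation inequality, for
random walks with log-concave steps killed outside an interval, that
makes the principle applicable. To our knowledge the slowest pattern
has not been studied before.

Two examples illustrate the results. In the normal example above,
$E(T)\sim2h$ as $h\to\infty$ if there is no change. The worst mean
over all patterns is asymptotic to $h^2/2$, and the pattern
$0101\dots$ is slowest for every $h$. Now let $F_0$ and $F_1$ have
densities $e^{-x}$ and $xe^{-x}$ on $(0,\infty)$. The slowest pattern
is then out of control for a fraction of time that moves continuously
from $1/2$ to Euler's constant $0.5772\dots$ as $h$ goes from $0$ to
$\infty$. For a whole interval of boundaries it consists of
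repetitions of $0101011$. For uncountably many other boundaries it
never repeats.

Section \ref{sec:notation} sets up notation and Section
\ref{sec:hajek} recalls Hajek's principle. The slowest patterns are
identified in Section \ref{sec:main}. Section \ref{sec:upper}
describes how they depend on the upper boundary and what this means
for the signals. Section \ref{sec:discussion} lists questions that
remain open. All proofs are in the appendices.

\section{Slowest Patterns}
We first express the distance between the charts as an integral. We
then recall the extremal principle that we apply to it, and state the
main results.

\subsection{Notation}\label{sec:notation}
The distributions $F_0\neq F_1$ are known and mutually absolutely
continuous. A \emph{pattern} is a sequence
$\theta\in\{0,1\}^{\mb{N}}$. Under $P_\theta$, with expectation
$E_\theta$, the $X_t$ are independent and $X_t\sim F_{\theta_t}$. A
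\emph{word} $w$ is a finite string of zeros and ones, of length $|w|$,
and $\theta_{1:t}$ is the word $\theta_1\dots\theta_t$.
\begin{define}
  For $p\in[0,1]$ and $u\in\mb{R}$, the Sturmian pattern with
  frequency $p$ and phase $u$ is
  \begin{equation*}
    \theta^{p,u}_t=\lfloor tp+u\rfloor-\lfloor (t-1)p+u\rfloor,\qquad t\in\mb{N}.
  \end{equation*}
  We write $\theta^p=\theta^{p,0}$.
\end{define}
This pattern is periodic exactly when $p$ is rational. Any $r$
consecutive letters contain $\lfloor rp\rfloor$ or $\lceil rp\rceil$
ones. Throughout, $\mathsf{U}$ is uniform on $[0,1)$, so that
$\theta^{p,\mathsf{U}}$ is a stationary random pattern.

We use two conditions, of which the second implies the first.
\begin{itemize}
\item[(A)] Under $F_0$, $\xi_1$ has a log-concave density $g_0$.
\item[(B)] Under $F_0$, $\xi_1$ has a density $g_0$ that is positive
  on $\mb{R}$, and $\log g_0$ is strictly concave and twice
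  continuously differentiable.
\end{itemize}
Under $F_1$ the density of $\xi_1$ is then $g_1(x)=e^xg_0(x)$.
Condition (B) holds for a change in a normal mean or in the shape of a
gamma distribution. Condition (A) also holds for a change in the scale
of a gamma distribution with shape at least one.

Let $S_0=0$ and $S_t=\xi_1+\dots+\xi_t$, and let
$M_t=\max_{0\leq i\leq t}S_i-\min_{0\leq i\leq t}S_i$ be the range of
this walk. For $w=\theta_{1:t}$, the \emph{mean separation} of the
charts is $G(w)=E_\theta(R^U_t-R^L_t)$.
\begin{lem}\label{lem:range}
  We have $R^U_t-R^L_t=(h-M_t)^+$, so $T=\min\{t:M_t\geq h\}$. Under
  (A), for every word $w$ of length $t$,
  \begin{equation}\label{eq:G}
    G(w)=\int_{[0,h]^{t+1}}\prod_{i=1}^t g_{w_i}(x_i-x_{i-1})\,dx_0\cdots dx_t>0.
  \end{equation}
\end{lem}

\subsection{\cite{hajek} Extremal Principle}\label{sec:hajek}
A \emph{path} is a vector $n=(n_0,\dots,n_t)\in\mb{Z}^{t+1}$ whose
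increments $n_i-n_{i-1}$ lie in $\{0,1\}$. The set $\mc{N}_t$ of paths
is closed under the coordinatewise maximum $\vee$ and minimum
$\wedge$. The increments of a path form a word, so a function of words
of length $t$ is also a function on $\mc{N}_t$.
\begin{define}
  A function $\Psi$ of words of length $t$ is supermodular if
  \begin{equation*}
    \Psi(n\vee n')+\Psi(n\wedge n')\geq\Psi(n)+\Psi(n')
    \quad\text{for all }n,n'\in\mc{N}_t.
  \end{equation*}
\end{define}
The next lemma is a finite-time form of the principle of
\citet{hajek}; see also \citet{lovasz} and \citet{agh}. We include a
short proof for completeness.
\begin{lem}\label{lem:hajek}
  Let $\Psi$ be supermodular and let $\Theta$ be a random word of
  length $t$ in which every letter has mean $p$. Then
  $E\Psi(\Theta)\leq E\Psi(\theta^{p,\mathsf{U}}_{1:t})$. Moreover,
  the right-hand side is concave in $p$.
\end{lem}

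\subsection{Main Result}\label{sec:main}
Our first theorem is exact, for every time and every upper boundary.
\begin{thm}\label{thm:exact}
  Assume (A) and let $h>0$ and $t\in\mb{N}$. Then $\log G$ is
  supermodular on $\mc{N}_t$, and the following hold.
  \begin{itemize}
  \item[(a)] If $\Theta$ is a random word of length $t$ in which every
    letter has mean $p$, then
    \begin{equation*}
      E\log G(\Theta)\leq\int_0^1\log G(\theta^{p,u}_{1:t})\,du.
    \end{equation*}
  \item[(b)] If $g_1(x)=g_0(-x)$ for all $x$, as for a change in a
    normal mean, then the alternating pattern $0101\dots$ maximises
    $E_\theta(R^U_t-R^L_t)$ over all patterns $\theta$.
  \end{itemize}
\end{thm}
\noindent The proof of Theorem \ref{thm:exact} is in Appendix 1.

Without the symmetry in (b), the frequency of out-of-control times has
to be optimised as well. The second theorem does this and returns to
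the coupling time itself.
\begin{thm}\label{thm:main}
  Assume (B) and let $h>0$. There are $p^*=p^*(h)\in[0,1]$,
  $\lambda=\lambda(h)>0$ and constants $0<c<C<\infty$ such that, for
  all $t\in\mb{N}$,
  \begin{equation}\label{eq:main}
    c\,te^{-\lambda t}\leq P_{\theta^{p^*}}(T>t)\leq\sup_\theta P_\theta(T>t)\leq C\,te^{-\lambda t}.
  \end{equation}
  Call a pattern $\theta$ slowest if
  $t^{-1}\log P_\theta(T>t)\to-\lambda$. Every slowest pattern
  satisfies $t^{-1}\sum_{i\leq t}\theta_i\to p^*$ and, for each
  $r\geq2$,
  \begin{equation}\label{eq:balance}
    t^{-1}\,\#\{i\leq t:|\theta_{i+1}+\dots+\theta_{i+r}-rp^*|\geq1\}\to0.
  \end{equation}
\end{thm}
\noindent The proof of Theorem \ref{thm:main} is in Appendix 2.

The supremum in \eqref{eq:main} may use a different pattern for each
$t$, yet a single Sturmian pattern matches it to within a constant
factor. The second part of the theorem shows that $p^*$ is unique, and
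that every slowest pattern has the even spacing of $\theta^{p^*}$
apart from a negligible fraction of the time. In the symmetric case of
Theorem \ref{thm:exact}(b) we have $p^*=1/2$ for all $h$.

\section{Upper Boundary}\label{sec:upper}
We now let $h$ vary. Let $-I_0<0$ and $I_1>0$ be the means of $\xi_1$
under $F_0$ and $F_1$, so that $I_0$ and $I_1$ are the two
Kullback--Leibler divergences. The frequency
\begin{equation*}
  p_\infty=\frac{I_0}{I_0+I_1}
\end{equation*}
is the one at which the walk $S_t$ has no drift.

\subsection{Slowest Frequency}
One might guess that the slowest frequency is always $p_\infty$. In
general this is true only in the limit of a high boundary.
\begin{thm}\label{thm:stairs}
  Assume (B).
  \begin{itemize}
  \item[(a)] The function $p^*$ is continuous on $(0,\infty)$. It
    tends to $1/2$ as $h\to0$ and to $p_\infty$ as $h\to\infty$.
  \item[(b)] Each rational number strictly between $1/2$ and
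    $p_\infty$ is the value of $p^*$ throughout some open interval of
    upper boundaries.
  \item[(c)] If $I_0\neq I_1$, there are uncountably many $h$ for
    which no eventually periodic pattern is slowest.
  \end{itemize}
\end{thm}
\noindent The proof of Theorem \ref{thm:stairs} is in Appendix 3.

In the second example of the introduction, $\xi_t=\log X_t$ and
$g_0(x)=\exp(x-e^x)$, so (B) holds. Here $I_0=\gamma$ and
$I_1=1-\gamma$, where $\gamma$ is Euler's constant, and hence
$p_\infty=\gamma$. The word $0101011$ is the period of $\theta^{4/7}$,
and $1/2<4/7<\gamma$.

\subsection{Practical Implications}
The next result gives the time to allow for coupling when nothing is
known about the changes. It needs neither (A) nor (B).
\begin{thm}\label{thm:mean}
  Suppose that $\xi_1$ has finite variances $\sigma_0^2$ and
  $\sigma_1^2$ under $F_0$ and $F_1$, and let
  $\sigma^2=(1-p_\infty)\sigma_0^2+p_\infty\sigma_1^2$. Then, as
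  $h\to\infty$,
  \begin{equation*}
    \sup_\theta E_\theta(T)\sim E_{\theta^{p_\infty}}(T)\sim\frac{h^2}{2\sigma^2}.
  \end{equation*}
\end{thm}
\noindent The proof of Theorem \ref{thm:mean} is in Appendix 4. For
comparison, the mean is asymptotic to $h/I_j$ if the stream stays in
state $j$.

The same results describe how long the monitoring scheme of \citet{lg}
can be kept silent. That scheme signals out-of-control when
$R^L_t\geq k_L$ and in-control when $R^U_t\leq h-k_U$, where
$h\geq\max(k_L,k_U)$. If $k_L=k_U=k$, its first signal comes when
$M_t$ first reaches $k$. Theorems \ref{thm:main}--\ref{thm:mean}
therefore apply to the time of the first signal, with $k$ in place of
$h$.

If $d=k_L+k_U-h$ is positive, the coupled chart is silent while it
lies in the signal gap $(h-k_U,k_L)$, where it moves like $S_t$. Under
(B), the probability of staying there for $t$ further steps is within
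a constant factor of \eqref{eq:G} with $d$ in place of $h$, whatever
the starting point in the gap. By the proof of Theorem \ref{thm:main},
the worst case of this probability has order $e^{-\lambda(d)t}$, and
the Sturmian pattern of frequency $p^*(d)$ attains this order.

\section{Discussion}\label{sec:discussion}
We have shown that evenly spread changes are the ones that keep the
two extreme charts apart for longest. The result can also be read as a
statement about the operators $A_jf(x)=\int_0^hg_j(y-x)f(y)\,dy$ on
$C[0,h]$. Under (B), the norm of $A_{w_1}\cdots A_{w_t}$ is within a
constant factor of $G(w)$. So $e^{-\lambda}$ is the joint spectral
radius of $\{A_0,A_1\}$, and it is attained by no finite product when
$p^*$ is irrational. This phenomenon was discovered for $2\times2$
matrices by \citet{bm}, and staircases of optimal frequencies for such
matrices are studied by \citet{ms} and \citet{jp}. Here the operators
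act on an infinite-dimensional space, and Theorem \ref{thm:stairs}
covers every pair satisfying (B) with $I_0\neq I_1$.

Several questions remain. Theorem \ref{thm:exact}(b) shows that
alternation maximises $P_\theta(T>t)$ after integration over upper
boundaries in $(0,h)$. We have not proved that it maximises
$P_\theta(T>t)$, or $E_\theta(T)$, exactly for each fixed boundary. We
do not know whether $p^*$ is monotone in $h$, or what happens without
log-concavity. Finally, our patterns are fixed in advance. Changes
that react to the charts are not covered.

\appendix
\section*{Appendix 1}
\section*{Proof of Theorem \ref{thm:exact}}
We begin with the two lemmas stated in the text.

\medskip
\begin{proof}[Proof of Lemma \ref{lem:range}]
  Let $\underline S_t$ and $\overline S_t$ be the running minimum and
  maximum of the walk. By induction, as long as $M_{t-1}<h$,
  \begin{equation*}
    R^L_t=\min(S_t-\underline S_t,h),\qquad R^U_t=\max(h-\overline S_t+S_t,0).
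  \end{equation*}
  If also $M_t<h$, the difference is $h-M_t$. Otherwise $S_t$ is a new
  maximum or a new minimum, the charts both equal $h$ or both equal
  $0$, and they agree from then on. Next, $(h-M_t)^+$ is the length of
  the set of $x_0$ such that $x_0+S_i\in[0,h]$ for $0\leq i\leq t$.
  Taking expectations gives the integral in \eqref{eq:G}. It is
  positive because $\{g_0>0\}$ is an interval, which contains $0$ in
  its interior since $\int g_0(x)\,dx=\int e^xg_0(x)\,dx=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hajek}]
  The laws on $\{0,1\}^t$ whose letters all have mean $p$ form a
  compact set. Among those that maximise $E\Psi$, choose one that
  minimises $EQ$, where $Q(n)=\sum_{k<l}(n_l-n_k)^2$.

  Suppose that two words in its support have paths $n,n'$ such that
  $d=n-n'$ satisfies $\max d-\min d\geq2$. After adding an integer to
  $n'$ we may assume that $d$ takes both signs. Move a small equal
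  mass from $n$ and $n'$ to $n\vee n'$ and $n\wedge n'$. This
  preserves the means of the letters and does not decrease $E\Psi$.
  It strictly decreases $EQ$, because
  \begin{equation*}
    Q(n)+Q(n')-Q(n\vee n')-Q(n\wedge n')=2\sum_{k<l}(d_k^+d_l^-+d_k^-d_l^+)>0.
  \end{equation*}
  This is a contradiction. Hence, normalising by $n_0=0$, any two
  paths in the support are ordered and differ by at most one in each
  coordinate. So $n_i$ takes at most two consecutive values and has
  mean $ip$, which means that it has the law of
  $\lfloor ip+\mathsf{U}\rfloor$. A law with totally ordered support
  is determined by its marginals, so our maximiser is the law of
  $\theta^{p,\mathsf{U}}_{1:t}$. Concavity follows by applying the
  inequality to a mixture of $\theta^{p,\mathsf{U}}_{1:t}$ and
  $\theta^{p',\mathsf{U}}_{1:t}$.
\end{proof}

Supermodularity can be checked locally. Let $e_0,\dots,e_t$ be the
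unit vectors and put
\begin{equation*}
  \partial_{ij}\Psi(n)=\Psi(n+e_i+e_j)-\Psi(n+e_i)-\Psi(n+e_j)+\Psi(n).
\end{equation*}
\begin{lem}\label{lem:local}
  If $\partial_{ij}\Psi(n)\geq0$ whenever $i<j$ and $n$, $n+e_i$ and
  $n+e_j$ are paths, then $\Psi$ is supermodular.
\end{lem}
\begin{proof}
  Let $m\leq n$ be distinct paths. Among the $i$ with $m_i<n_i$,
  choose one that minimises $m_i-i/2$. Then $m_{i-1}=m_i$ if $i>0$,
  and $m_{i+1}=m_i+1$ if $i<t$, for otherwise that neighbour would be
  an eligible index with a smaller value. So $m+e_i$ is a path, and
  $m$ can be raised to $n$ through paths by unit steps.

  Given any paths $n,n'$, let $m=n\wedge n'$ and take such chains
  $(a^k)$ from $m$ to $n$ and $(b^l)$ from $m$ to $n'$. They raise
  disjoint sets of coordinates, so $a^k+b^l-m=a^k\vee b^l$ is a path.
  Now sum the hypothesis over the squares of this grid.
\end{proof}

Raising an interior point of a path turns the letters $01$ into $10$.
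For $x,y\in[0,h]$, the effect on \eqref{eq:G} is described by
\begin{equation*}
  K_{ab}(x,y)=\int_0^hg_a(z-x)g_b(y-z)\,dz,\qquad
  \rho(x,y)=\frac{K_{10}(x,y)}{K_{01}(x,y)}.
\end{equation*}
The following lemma is the key step. It says that the higher the walk
is, the less is gained by going up before going down.
\begin{lem}\label{lem:swap}
  Let $g_0=g$ be a positive log-concave density on $\mb{R}$ and let
  $g_1(x)=e^xg(x)$. Then $\rho$ is strictly decreasing in each
  argument.
\end{lem}
\begin{proof}
  The substitution $z\mapsto h-z$ gives $\rho(h-y,h-x)=1/\rho(x,y)$,
  so it suffices to treat the second argument. Fix $x$ and $y<y'$, and
  put $\delta=y'-y$ and $\bar y=(y+y')/2$. Write each product below as
  a double integral, with $z$ the variable belonging to $y$ and $z'$
  the one belonging to $y'$. Substituting $z=m-D/2$ and $z'=m+D/2$
  gives
  \begin{align}\nonumber
    K_{10}(x,y)&K_{01}(x,y')-K_{01}(x,y)K_{10}(x,y')\\\nonumber
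    &=2e^{\bar y-x}\int_{\mb{R}}\sinh(\delta/2-D)H(D)\,dD\\\label{eq:sinh}
    &=2e^{\bar y-x}\int_{\delta/2}^\infty\sinh(D-\delta/2)\{H(\delta-D)-H(D)\}\,dD.
  \end{align}
  Here $H(D)=0$ for $|D|\geq h$, and otherwise
  \begin{equation*}
    H(D)=\int_{|D|/2}^{h-|D|/2}\Gamma_D(m-x)\Gamma_{\delta-D}(\bar y-m)\,dm,
    \qquad\Gamma_D(s)=g(s-D/2)g(s+D/2).
  \end{equation*}
  We claim that $H(\delta-D)\geq H(D)$ for $D>\delta/2$. This is
  trivial for $D\geq h$, and strict for $h<D<h+\delta$. The claim
  therefore makes \eqref{eq:sinh} positive and proves the lemma.

  Let $\delta/2<D<h$. Put $D'=|\delta-D|<D$ and $\eta=(D-D')/2$. Since
  $\Gamma_D$ is even in $D$, the integrands of $H(D)$ and
  $H(\delta-D)$ are
  \begin{equation*}
    q(m)=\Gamma_D(m-x)\Gamma_{D'}(\bar y-m),\qquad
    \tilde q(m)=\Gamma_{D'}(m-x)\Gamma_D(\bar y-m).
  \end{equation*}
  They have the same finite integral over $\mb{R}$, by the reflection
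  $m\mapsto x+\bar y-m$. Let $W$ and $\tilde W$ have densities
  proportional to $q$ and $\tilde q$. With $s=m-x$ and $s'=\bar y-m$,
  cancelling common factors gives
  \begin{align*}
    \frac{\tilde q(m+\eta)}{q(m)}&=\frac{g(s-D/2+2\eta)}{g(s-D/2)}\cdot\frac{g(s'-D'/2-2\eta)}{g(s'-D'/2)},\\
    \frac{\tilde q(m-\eta)}{q(m)}&=\frac{g(s+D/2-2\eta)}{g(s+D/2)}\cdot\frac{g(s'+D'/2+2\eta)}{g(s'+D'/2)}.
  \end{align*}
  By log-concavity, the first ratio is non-increasing in $m$ and the
  second is non-decreasing. Thus $W$ is stochastically larger than
  $\tilde W-\eta$ and stochastically smaller than $\tilde W+\eta$. It
  follows that
  \begin{equation*}
    P(\tilde W>h-D'/2)\leq P(W>h-D/2),\qquad P(\tilde W<D'/2)\leq P(W<D/2).
  \end{equation*}
  Adding these and taking complements gives $H(\delta-D)\geq H(D)$.
\end{proof}

Write $\Phi=\log G$. For $r\geq2$ let
$Q_r(n)=\sum_{i=1}^{t-1-r}(n_{i+r}-n_i)^2$. The second part of the
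next lemma is needed in Appendix 2.
\begin{lem}\label{lem:super}
  Under (A), $\Phi$ is supermodular. Under (B), for each $r\geq2$
  there is $\eps_r>0$, not depending on $t$, such that
  $\Phi+\eps_rQ_r$ is supermodular.
\end{lem}
\begin{proof}
  First let $g_0$ be positive on $\mb{R}$. Fix a path $n$ with word
  $w$, and let $(Y_0,\dots,Y_t)$ have density proportional to the
  integrand of \eqref{eq:G}. This is a Markov chain. Given $Y_k=y$,
  the density of $Y_{k+1}$ is proportional to $g_{w_{k+1}}(\cdot-y)$
  times a function that does not involve $y$. By log-concavity it
  increases with $y$ in the likelihood ratio order. The same holds for
  $Y_{k-1}$ given $Y_k=y$. So forward and backward transitions both
  preserve the class of non-increasing functions. Under (B) they also
  preserve the class of strictly decreasing functions.

  Suppose that $n+e_i$ is a path. For $0<i<t$ this means
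  $w_iw_{i+1}=01$, and we put $Z_i=\rho(Y_{i-1},Y_{i+1})$. For $i=0$
  it means $w_1=1$, and for $i=t$ it means $w_t=0$. In these cases put
  \begin{equation*}
    Z_0=\frac{\int_0^hg_0(Y_1-x)\,dx}{\int_0^hg_1(Y_1-x)\,dx},\qquad
    Z_t=\frac{\int_0^hg_1(y-Y_{t-1})\,dy}{\int_0^hg_0(y-Y_{t-1})\,dy}.
  \end{equation*}
  Thus $1/Z_0$ and $Z_t$ are the means of $e^\xi$ under $g_0$
  conditioned on $[Y_1-h,Y_1]$ and on $[-Y_{t-1},h-Y_{t-1}]$
  respectively. Together with Lemma \ref{lem:swap}, this shows that
  each $Z_i$ is strictly decreasing in the neighbours of $Y_i$.

  Let $n+e_i$ and $n+e_j$ be paths, with $i<j$. Then $w_{i+1}=1$ and
  $w_j=0$, so $j\geq i+2$. We may therefore integrate out $x_i$ and
  $x_j$ separately in \eqref{eq:G}, which gives
  \begin{equation}\label{eq:cov}
    \partial_{ij}\Phi(n)=\log\frac{E(Z_iZ_j)}{E(Z_i)E(Z_j)}.
  \end{equation}
  We now use the standard association argument for totally positive
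  densities \citep{kr}. Given $Y_{i+1}$, the variables $Z_i$ and $Z_j$
  are independent. By the first paragraph, $E(Z_i\mid Y_{i+1})$ and
  $E(Z_j\mid Y_{i+1})$ are non-increasing functions of $Y_{i+1}$.
  Their covariance is non-negative, and hence so is \eqref{eq:cov}.
  Lemma \ref{lem:local} gives supermodularity.

  So far we have not used that $g_1$ integrates to one. For a general
  $g_0$ satisfying (A), convolve it with a centred normal density, and
  let $g_1$ be $e^x$ times the result. The new $g_0$ is positive and
  log-concave. As the normal variance tends to zero, the integrals
  \eqref{eq:G} converge by bounded convergence. This proves the first
  assertion.

  Now assume (B), and let $1\leq i<j=i+r\leq t-1$. The density of
  $(Y_{i-1},\dots,Y_{j+1})$ is proportional to
  \begin{equation*}
    a(x_{i-1})\,b(x_{j+1})\prod_{k=i}^{j+1}g_{w_k}(x_k-x_{k-1}).
  \end{equation*}
  Here $a$ is either $1$ or a mixture of the functions
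  $g_{w_{i-1}}(\cdot-z)$ with $z\in[0,h]$, and $b$ is either $1$ or a
  mixture of the functions $g_{w_{j+2}}(z-\cdot)$. By the
  Arzel\`a--Ascoli theorem, all such $a$ and $b$ lie in one compact
  set of positive functions in $C[0,h]$. For any positive continuous
  $a$ and $b$, the two conditional expectations above are strictly
  decreasing, so the right-hand side of \eqref{eq:cov} is strictly
  positive. It is continuous in $(a,b)$, and there are finitely many
  words $w_i\dots w_{j+1}$. Hence it is at least some $2\eps_r>0$ that
  does not depend on $t$, $n$ or $i$. Finally, $\partial_{ij}Q_r=-2$
  for these pairs $(i,j)$ and $\partial_{ij}Q_r=0$ for all others, so
  Lemma \ref{lem:local} applies to $\Phi+\eps_rQ_r$.
\end{proof}

Part (a) of Theorem \ref{thm:exact} now follows from Lemmas
\ref{lem:hajek} and \ref{lem:super}. For (b), let $\bar w$ be the word
$w$ with zeros and ones exchanged. The substitution $x_i\mapsto h-x_i$
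in \eqref{eq:G} gives $G(\bar w)=G(w)$. Apply (a), with $p=1/2$, to
the random word that equals $w$ or $\bar w$ with equal probability.
The left-hand side is $\log G(w)$. The right-hand side is the common
value of $\log G$ at the two alternating words. \hfill$\square$

\section*{Appendix 2}
\section*{Proof of Theorem \ref{thm:main}}
Let $\kappa$ be the ratio of the largest to the smallest value taken
by $g_0$ and $g_1$ on $[-h,h]$.

\paragraph{Step 1: reduction to $G$.}
By Lemma \ref{lem:range}, $G(\theta_{1:t})=\int_0^hP_\theta(M_t<s)\,ds$.
Its left derivative in $h$ is $P_\theta(T>t)$. Differentiating
\eqref{eq:G} instead gives $G(\theta_{1:t})\sum_{i=0}^tf_i(h)$, where
$f_i$ is the continuous density of the variable $Y_i$ from Lemma
\ref{lem:super}. At most two factors of the integrand involve $x_i$,
so $\kappa^{-2}\leq hf_i\leq\kappa^2$. Therefore
\begin{equation}\label{eq:tail}
  \kappa^{-2}\leq\frac{h\,P_\theta(T>t)}{(t+1)\,G(\theta_{1:t})}\leq\kappa^2.
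\end{equation}

\paragraph{Step 2: the rate function.}
For words $v$ and $w$, let $a_v$ be the density of the last coordinate
of the chain $Y$ belonging to $v$. Let $b_w$ be the density of the
first coordinate of the chain belonging to $w$. Then
\begin{equation}\label{eq:join}
  G(vw)=G(v)G(w)\int_0^ha_v(x)b_w(x)\,dx.
\end{equation}
Since $\kappa^{-1}\leq ha_v\leq\kappa$, we obtain
\begin{equation}\label{eq:quasi}
  |\Phi(vw)-\Phi(v)-\Phi(w)|\leq C_0:=\log\kappa+|\log h|.
\end{equation}
Let $\bar\Phi_t(p)=E\Phi(\theta^{p,\mathsf{U}}_{1:t})$. By
stationarity, $|\bar\Phi_{s+t}-\bar\Phi_s-\bar\Phi_t|\leq C_0$. So
$\beta(p)=\lim_t\bar\Phi_t(p)/t$ exists, and
\begin{equation}\label{eq:beta}
  |\bar\Phi_t(p)-t\beta(p)|\leq C_0.
\end{equation}
Each $\bar\Phi_t(p)$ is continuous in $(p,h)$ and $C_0$ is locally
bounded in $h$. Hence $\beta$ is jointly continuous in $(p,h)$.

Let $V$ be the piecewise linear function that equals $x^2$ at the
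integers. The number of ones among $r$ consecutive letters of
$\theta^{p,\mathsf{U}}$ has second moment $V(rp)$. By Lemmas
\ref{lem:hajek} and \ref{lem:super}, both $\beta(p)$ and
$\beta(p)+\eps_rV(rp)$ are concave in $p$. The slope of $V(rp)$ jumps
up by $2r$ at $p=k/r$. So the one-sided derivatives of $\beta$ satisfy
\begin{equation}\label{eq:corner}
  \beta'_-(k/r)-\beta'_+(k/r)\geq2r\eps_r>0,\qquad 0<k<r.
\end{equation}
This is an analogue of the corners of the minimal average action in
\citet{mather}. As the corners are dense, $\beta$ is strictly concave.
Let $p^*$ be its unique maximiser, and put $\lambda=-\beta(p^*)$.

\paragraph{Step 3: upper bound.}
Let $w$ be a word of length $t$ with a proportion $p$ of ones. Fix
$r\geq2$ and let $N_i=w_{i+1}+\dots+w_{i+r}$, with indices taken
modulo $t$. Let $\Theta$ be the periodic pattern $www\dots$, shifted
by an amount uniform on $\{0,\dots,t-1\}$. Its letters have mean $p$.
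By \eqref{eq:quasi},
\begin{equation*}
  \liminf_{m\to\infty}m^{-1}E\Phi(\Theta_{1:m})\geq\{\Phi(w)-C_0\}/t,
\end{equation*}
while $m^{-1}EQ_r(\Theta_{1:m})\to t^{-1}\sum_{i\leq t}N_i^2$. Apply
Lemma \ref{lem:hajek} to $\Phi+\eps_rQ_r$ on words of length $m$, and
let $m\to\infty$. This gives
\begin{equation}\label{eq:stab}
  \Phi(w)+\eps_r\Big\{\sum_{i=1}^tN_i^2-tV(rp)\Big\}\leq t\beta(p)+C_0.
\end{equation}
The term in braces is non-negative by Jensen's inequality, because
$N_i^2=V(N_i)$ and the $N_i$ have average $rp$. In particular,
$\Psi(w):=\Phi(w)+\lambda|w|\leq C_0$ for every word $w$.

\paragraph{Step 4: lower bound.}
Let $w=\theta^{p^*}_{1:t}$. For all small $u\geq0$ the pattern
$\theta^{p^*,u}$ begins with $w$. So $\theta^{p^*,\mathsf{U}}$ begins
with $w$ with some probability $\pi>0$. Cut its first $mt$ letters
into $m$ blocks of length $t$, and let $J$ be the number of blocks
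equal to $w$. By stationarity, $EJ=m\pi$. The whole word consists of
$J$ copies of $w$ and at most $J+1$ other pieces. By Step 3 and
\eqref{eq:quasi},
\begin{equation*}
  \Psi(\theta^{p^*,\mathsf{U}}_{1:mt})\leq J\Psi(w)+(J+1)C_0+2JC_0.
\end{equation*}
By \eqref{eq:beta}, the left-hand side has mean at least $-C_0$.
Taking means and letting $m\to\infty$ gives $\Psi(w)\geq-3C_0$.
Together with Step 3 and \eqref{eq:tail}, this proves \eqref{eq:main}.
We have $\lambda>0$ because $T>t$ requires $|\xi_i|<h$ for all
$i\leq t$, and $g_0$ and $g_1$ are positive on $\mb{R}$.

\paragraph{Step 5: uniqueness.}
Let $\theta$ be slowest, and let $p_t$ be the proportion of ones in
$\theta_{1:t}$. By \eqref{eq:tail},
$\Phi(\theta_{1:t})/t\to\beta(p^*)$. Then \eqref{eq:stab} forces
$\beta(p_t)\to\beta(p^*)$, so $p_t\to p^*$. It also forces
$t^{-1}\sum_iN_i^2\to V(rp^*)$. For any integer $k$ with
$k\leq rp^*\leq k+1$ we have $V(rp^*)=(2k+1)rp^*-k(k+1)$, and hence
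\begin{equation*}
  t^{-1}\sum_{i=1}^t(N_i-k)(N_i-k-1)\to0.
\end{equation*}
Each term is non-negative, and is at least $2$ unless
$N_i\in\{k,k+1\}$. If $rp^*$ is an integer, we use both admissible
values of $k$. At most $r$ of the sums $N_i$ wrap around the end of
the word, so \eqref{eq:balance} follows. \hfill$\square$

\section*{Appendix 3}
\section*{Proof of Theorem \ref{thm:stairs}}
We write $\Phi_h$ and $\beta_h$ to show the dependence on $h$. The
function $p^*$ is continuous because $\beta_h(p)$ is jointly
continuous and has a unique maximiser in $p$.

\paragraph{Step 1: low boundaries.}
Let $h\leq1$. The constants implied by $O(\cdot)$ depend only on
$g_0$. For a word $w$ of length $t$ and $s\in[0,1]$, let $G_s$ be the
integral \eqref{eq:G} with each $g_{w_i}(x)$ replaced by
$e^{sw_ix}g_0(x)$. Let $E_s$ denote expectation for the corresponding
chain $Y$. With $d_i=w_i-w_{i+1}$, summation by parts gives
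\begin{equation*}
  \frac{d}{ds}\log G_s=\sum_{i=1}^tw_iE_s(Y_i-Y_{i-1})
  =\sum_{i=1}^{t-1}d_iE_s(Y_i-h/2)+O(h).
\end{equation*}
On $[-h,h]$, $\log g_0$ is affine up to an error $O(h^2)$. For $0<i<t$
the affine parts of the two factors containing $x_i$ cancel. So the
conditional density of $Y_i$ given the other coordinates is
proportional to $\exp\{sd_i(x-h/2)+O(h^2)\}$ on $[0,h]$. Hence
$E_s(Y_i-h/2)=sd_ih^2/12+O(h^3)$, and integration over $s$ gives
\begin{equation*}
  \Phi_h(w)-\Phi_h(0\dots0)=\frac{h^2}{24}\sum_{i=1}^{t-1}d_i^2+O(th^3+h).
\end{equation*}
For $\theta^{p,\mathsf{U}}$ the mean of $d_i^2$ is $2\min(p,1-p)$.
Thus, uniformly in $p$,
\begin{equation*}
  \beta_h(p)=\beta_h(0)+\frac{h^2}{12}\min(p,1-p)+O(h^3).
\end{equation*}
It follows that $p^*(h)=1/2+O(h)$.

\paragraph{Step 2: high boundaries.}
We first show that $\lambda(h)\to0$. Under the pattern
$\theta^{p_\infty}$, the sum of any $m$ consecutive $\xi_i$ has one of
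at most two laws, and its mean is at most $I_0+I_1$ in absolute value.
By the central limit theorem, for all large $m$ it has each sign with
probability at least $1/3$. Fix such an $m$. Choose $B$ so that, for
every such block, $\sum|\xi_i|\leq B$ with probability at least
$11/12$. Given the past, with probability at least $1/4$ the next
block satisfies this bound and its sum has sign opposite to the
current value of the walk (either sign will do at zero). While this
keeps happening, $|S_t|\leq B$ at the ends of blocks and
$|S_t|\leq2B$ throughout. So for $h>4B$ we have
$P_{\theta^{p_\infty}}(T>km)\geq4^{-k}$ for all $k$, and
$\lambda(h)\leq(\log4)/m$. Hence $\lambda(h)\to0$.

Let $\Lambda_j$ be the cumulant generating function of $g_j$, which is
finite near zero by log-concavity. We have
$P_\theta(T>t)\leq P_\theta(|S_t|<h)\leq e^{|s|h}E_\theta e^{sS_t}$.
Taking $\theta=\theta^{p^*}$ and letting $t\to\infty$ gives
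\begin{equation*}
  -\lambda\leq(1-p^*)\Lambda_0(s)+p^*\Lambda_1(s)=s(I_0+I_1)(p^*-p_\infty)+O(s^2)
\end{equation*}
for small $s$, uniformly in $h$. Taking $s$ to be a small fixed
multiple of $p_\infty-p^*$ shows that $(p^*-p_\infty)^2=O(\lambda)$.
This proves (a).

Part (c) follows. If $I_0\neq I_1$ then $p_\infty\neq1/2$, so $p^*$
takes uncountably many irrational values. An eventually periodic
pattern has a rational frequency, so by Theorem \ref{thm:main} it is
not slowest at the corresponding boundaries.

\paragraph{Step 3: locking.}
Fix $p_0=k/r\in(0,1)$ in lowest terms. We show that the one-sided
derivatives of $\beta_h$ at $p_0$ are continuous in $h$. Let $h$ and
$h'$ lie in a compact subinterval of $(0,\infty)$, and put
$\omega=|h-h'|$ and $\Delta=\Phi_h-\Phi_{h'}$. Implied constants may
now depend on this interval and on $r$, but not on the words or on
$p$. We claim that
\begin{equation}\label{eq:small}
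  \Delta(vw)=\Delta(v)+\Delta(w)+O(\omega).
\end{equation}
Rescale all coordinates to $[0,1]$. Up to normalisation, the density
$a_v$ in \eqref{eq:join} is obtained from a constant function by
successively applying kernels $g_j(h(y'-y))$ on $[0,1]^2$. Their
logarithms are bounded and Lipschitz in $h$. By \citet{birkhoff}, a
positive kernel whose largest and smallest values have ratio at most
$\kappa$ contracts the distance
$\sup\log(f/\tilde f)-\inf\log(f/\tilde f)$ between positive functions
by the factor $(\kappa-1)/(\kappa+1)$. Each letter therefore contracts
the distance between the versions of $a_v$ for $h$ and $h'$ by a fixed
factor, and then adds $O(\omega)$ to it. So this distance is
$O(\omega)$ for all $v$. Both versions are probability densities, so
their logarithms differ by $O(\omega)$. The same holds for $b_w$, and
\eqref{eq:small} follows from \eqref{eq:join}.

Let $\zeta=\beta_h-\beta_{h'}$ and
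$\Delta_0(w)=\Delta(w)-|w|\zeta(p_0)$, which also satisfies
\eqref{eq:small}. Single letters have $\Delta=O(\omega)$, so
$\zeta(p_0)=O(\omega)$ and $\Delta_0(w)=O(\omega)$ for all words of
length $r$. The same bound holds if $w$ is an initial segment of some
$\theta^{p_0,u}$ and $|w|$ is any multiple of $r$. Indeed,
$www\dots=\theta^{p_0,u}$, and all the patterns $\theta^{p_0,u}$ are
shifts of one periodic pattern. So the value of $\Delta_0$ on $m$
copies of $w$ is $o(m)$, while by \eqref{eq:small} it is
$m\{\Delta_0(w)+O(\omega)\}$.

Now cut $\theta^{p,\mathsf{U}}$ into blocks of length $r$, numbered
$j=0,1,\dots$. Block $j$ is the beginning of $\theta^{p,\mathsf{U}_j}$,
where $\mathsf{U}_j=\mathsf{U}+jrp$ is uniform modulo one. Call it
good if the first $2r$ letters of $\theta^{p,\mathsf{U}_j}$ and
$\theta^{p_0,\mathsf{U}_j}$ agree, and bad otherwise. A block is bad
with probability at most $\sum_{i\leq2r}i|p-p_0|$. A good block is a
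period of $\theta^{p_0,\mathsf{U}_j}$ and equals the block after it.
So each run of good blocks is an initial segment of some
$\theta^{p_0,u}$. If $J$ of the first $m$ blocks are bad, these $m$
blocks thus form at most $2J+1$ pieces, each with
$\Delta_0=O(\omega)$. By \eqref{eq:small},
$\Delta_0(\theta^{p,\mathsf{U}}_{1:mr})=O\{\omega(J+1)\}$. Taking
means, dividing by $mr$ and letting $m\to\infty$ gives
\begin{equation*}
  \zeta(p)-\zeta(p_0)=O(\omega|p-p_0|).
\end{equation*}
So both one-sided derivatives of $\beta_h$ at $p_0$ are locally
Lipschitz in $h$.

Finally, let $p_0$ lie strictly between $1/2$ and $p_\infty$. By (a)
there are $h_1$ and $h_2$ with $p^*(h_1)<p_0<p^*(h_2)$. Both one-sided
derivatives at $p_0$ are negative for $h_1$ and positive for $h_2$, so
their sum vanishes at some $h_0$. By \eqref{eq:corner}, at $h_0$ the
left derivative is positive and the right derivative is negative.
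These signs persist for $h$ near $h_0$, and there $p^*(h)=p_0$. This
proves (b). \hfill$\square$

\section*{Appendix 4}
\section*{Proof of Theorem \ref{thm:mean}}
Both variances are positive because $F_0\neq F_1$. If $n_i$ is the
number of ones in $\theta_{1:i}$, then
\begin{equation}\label{eq:drift}
  E_\theta S_i=(I_0+I_1)(n_i-ip_\infty).
\end{equation}

We start with a uniform tail bound. Among any $m$ of the $\xi_i$, at
least half have the same law. Condition on the others and apply the
central limit theorem. This gives a constant $K$ such that, for all
$h\geq1$ and all patterns, the sum of any $m=\lceil Kh^2\rceil$
consecutive $\xi_i$ lies in $(-h,h)$ with probability at most $1/2$.
By Lemma \ref{lem:range},
\begin{equation}\label{eq:ui}
  P_\theta(T>k\lceil Kh^2\rceil)\leq2^{-k},\qquad k\in\mb{N}.
\end{equation}

Let $B$ be a standard Brownian motion, and let $M^B_s$ be the range of
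$\sigma B$ on $[0,s]$. We claim that, for each $s>0$,
\begin{equation}\label{eq:anderson}
  \limsup_{h\to\infty}\,\sup_\theta P_\theta(T>sh^2)\leq P(M^B_s\leq1).
\end{equation}
Take a sequence of boundaries and patterns along which the upper limit
is attained. Fix $0=s_0<\dots<s_m=s$ and put
$i_j=\lfloor s_jh^2\rfloor$. The variance of $S_{i_j}$ is $O(h^2)$. If
$E_\theta S_{i_j}/h$ is unbounded for some $j$, Chebyshev's inequality
shows that the upper limit is zero. Otherwise, along a subsequence,
$E_\theta S_{i_j}/h\to f_j$ for every $j$. Then \eqref{eq:drift} gives
$n_{i_j}=p_\infty i_j+O(h)$, so $(S_{i_j}/h)_j$ converges in law to
$(\sigma B_{s_j}+f_j)_j$. The vectors whose coordinates all differ by
at most one form a closed, convex, symmetric set. By the inequality of
\citet{anderson}, shifting a centred normal vector cannot increase its
probability of lying in such a set. The upper limit is therefore at
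most $P(\max_{j,l}\sigma|B_{s_j}-B_{s_l}|\leq1)$. Refining the grid
proves \eqref{eq:anderson}.

For the pattern $\theta^{p_\infty}$ we have $|n_i-ip_\infty|<1$, and
the means \eqref{eq:drift} are bounded. Donsker's theorem, applied
separately to the in-control and the out-of-control terms, shows that
the process $S_{\lfloor sh^2\rfloor}/h$ converges in law to
$\sigma B$. Hence
\begin{equation*}
  \liminf_{h\to\infty}P_{\theta^{p_\infty}}(T>sh^2)\geq P(M^B_s<1).
\end{equation*}
Integrate these two bounds over $s$, using \eqref{eq:ui} for
domination. By Brownian scaling, $P(M^B_s=1)=0$ for almost every $s$.
So both $h^{-2}\sup_\theta E_\theta(T)$ and
$h^{-2}E_{\theta^{p_\infty}}(T)$ converge to the mean time taken by
the range of $\sigma B$ to reach $1$. The range of $B$ reaches $a$ in
mean time $a^2/2$ \citep{imhof}, so the limit is $1/(2\sigma^2)$.
\hfill$\square$

\end{document}
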